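# Discussion schedules can amplify rare errors when dissent is withheld

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that are usually right, and that tend toward the correct answer when they reconsider, are expected to form a team about as reliable as one of them, or better. However, the designer of a multi-agent system also chooses who hears whom in each round. Here, we study how much harm this choice can do in the withholding model of Mansuri et al. (2026), with positive net correction, a withholding rate $c<1$, and independent initial errors of probability $0<\varepsilon\le 1/2$. We take the worst case over all team sizes and all schedules set in advance, including those in which an agent sometimes hears no one. Two critical withholding rates, given in closed form, separate three regimes. Up to the first rate, no schedule raises the error of the team above $\varepsilon/(1-\varepsilon)$. Between the two, the worst-case error stays bounded away from zero however small $\varepsilon$ is, but never exceeds $1/2$. Above the second, some schedule ends in an incorrect consensus with probability arbitrarily close to one. When internalization is weak, both rates lie below the known recovery threshold $c^*$.

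## 1 Introduction

Can discussion make a team less accurate than one of its members? For agents that are right more often than not and simply adopt the local majority, the answer is no. A poor network can destroy the advantage of a large jury. The final vote is nevertheless at least as accurate as one independent voter, because it is a monotone function of the initial votes that treats the two answers alike (Mossel et al., 2014).

Agents that withhold dissent fall outside this argument. In the model that Mansuri et al. (2026) propose for teams of large language models (LLMs), an agent facing a contrary majority concedes with probability $c$, and then internalizes the concession with probability $a$. An agent that speaks its mind may reconsider, with a net correction rate $\gamma$. Their mean-field analysis gives two reassurances when $\gamma>0$. The correct consensus is stable for every $c$, and a small correct minority grows when $c<c^*=\gamma/(\gamma+a)$. Both statements concern agents that hear equally weighted random peers in every round. Actual workflows also use leaders, subgroups, and steps that agents complete alone.

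We ask what can be guaranteed for every such workflow. The danger comes from one feature of the model: an agent that concedes does not reconsider. A correct majority can therefore shield an incorrect belief from correction. When that belief is later voiced, the correct agents who hear it reconsider at the full rate, and some of them switch.

We find exactly when a schedule can exploit this effect. One critical rate marks the point beyond which rare errors can be multiplied by an unbounded factor. A second marks the point beyond which a team can be made almost surely wrong. At weak internalization, raising $a$ raises both rates, although it lowers $c^*$.

The guarantees come from running the same discussion in several scenarios whose initial errors are disjoint, and keeping the errors disjoint forever. Whenever the conditions for this coupling fail, we turn the failure into a harmful schedule. This is why the thresholds are exact.

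## 2 Mathematical model

### 2.1 Agents and update rules

We use the rules of Mansuri et al. (2026), written in terms of errors. Each of $N$ agents has a private belief $b$ and a public statement $e$, with 1 meaning incorrect and 0 meaning correct. Initially $e=b$, and each agent is incorrect independently with probability $\varepsilon$.

The reconsideration rate is $\rho$, and a reconsideration reaches the correct answer with probability $r$. We write
$$u=\rho r,\qquad v=\rho(1-r),\qquad \gamma=u-v .$$
Throughout, we assume
$$0\le c<1,\quad 0\le a\le 1,\quad 0<\rho\le 1,\quad \tfrac12<r\le 1,\quad 0<\varepsilon\le\tfrac12 .$$

In each round, an agent hears a list of statements from the previous round, of which a fraction $s$ is incorrect. If a strict majority of the list opposes its belief, it withholds with probability $c$. It then states the majority answer and adopts that answer with probability $a$. In all other cases it states its belief and may reconsider. A correct belief then becomes incorrect with probability $vs$, and an incorrect one becomes correct with probability $u(1-s)$. Agents update simultaneously and independently.

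The probability $P(b,s)$ that the new belief is incorrect is thus given by
$$
P(0,s)=\begin{cases}vs,& s\le\frac12,\\ ca+(1-c)vs,& s>\frac12,\end{cases}
\qquad
1-P(1,s)=\begin{cases}u(1-s),& s\ge\frac12,\\ ca+(1-c)u(1-s),& s<\frac12.\end{cases}
\tag{1}
$$
An agent with an empty list faces no majority and no dissent, so it states its belief and keeps it. We call this a *solo round*.

### 2.2 Schedules

A *schedule* specifies the team size, the number of rounds, and the list of other agents that each agent hears in each round. Lists may contain repeats. The schedule is set in advance and cannot depend on any answer. Fixed networks are special cases, and random sampling of peers is a mixture of schedules.

The team decides by majority over its final statements, with a fair coin on a tie. The *worst-case error* $W(\varepsilon)$ is the supremum, over all schedules, of the probability that this decision is incorrect. A team of one shows that $W(\varepsilon)\ge\varepsilon$.

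### 2.3 Critical withholding rates

We define the amplification rate and the reversal rate by
$$
c_{\rm amp}=\frac{\gamma}{u-\min\{a,\,v/2\}},\qquad
c_{\rm rev}=\begin{cases}\dfrac{\gamma}{u-2a},& a<v/2,\\[6pt] 1,& v/2\le a\le 1-v/2,\\[2pt] \dfrac{1-v}{a-v/2},& a>1-v/2.\end{cases}
$$
Both are easier to read through the quantity
$$K=v-(1-c)u=cu-\gamma .$$
This is the rate at which a lone voiced error converts others, minus the rate at which its holder corrects it by reconsidering. Rearranging gives
$$c\le c_{\rm amp}\iff K\le ca\ \text{ and }\ K\le cv/2,\tag{2}$$
$$c\le c_{\rm rev}\iff K\le 2ca\ \text{ and }\ ca+v-cv/2\le 1.\tag{3}$$
Since $ca+v-K=ca+(1-c)u\le1$, the conditions in (2) imply those in (3). Hence $c_{\rm amp}\le c_{\rm rev}$.

## 3 Results

### 3.1 Three regimes

Let
$$\eta_1=3r-1-\frac{2(2r-1)}{c}\quad(c>0),\qquad \eta_2=\begin{cases}1-ca/K,&K>ca,\\0,&\text{otherwise.}\end{cases}$$

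**Theorem 1.** *Under the assumptions of Section 2.1, the following hold.*

1. *If $c\le c_{\rm amp}$, then*
$$\varepsilon\le W(\varepsilon)\le \frac1{\lfloor1/\varepsilon\rfloor}\le\frac{\varepsilon}{1-\varepsilon}.$$
*Moreover, $W(\varepsilon)=\varepsilon$ if $1/\varepsilon$ is an integer or if $c\le 2-1/r$.*
2. *If $c_{\rm amp}<c\le c_{\rm rev}$, then $0<\max\{\eta_1,\eta_2\}\le W(\varepsilon)\le 1/2$.*
3. *If $c>c_{\rm rev}$, then $W(\varepsilon)=1$.*

*The lower bounds in parts 2 and 3 also hold for the supremum of the probability that every agent finally holds and states the incorrect answer.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. The upper bounds treat one agent and one round at a time. They therefore also hold for mixed teams in which each agent satisfies the relevant condition with its own rates.

The lower bounds do not depend on $\varepsilon$. As $\varepsilon\to0$, the amplification factor $W(\varepsilon)/\varepsilon$ thus tends to 1 for $c\le c_{\rm amp}$ and to infinity for $c>c_{\rm amp}$. Above $c_{\rm amp}$, no improvement in single-agent accuracy short of perfection makes every schedule reliable.

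Direct comparison shows that $c_{\rm amp}<c^*$ exactly when $a<v/2$, and that $c_{\rm rev}<c^*$ when $a<v/3$. The table gives examples with $\rho=1$.

| $r$ | $a$ | $c^*$ | $c_{\rm amp}$ | $c_{\rm rev}$ |
|---|---|---|---|---|
| 0.8 | 0.5 | 0.545 | 0.857 | 1 |
| 0.8 | 0.02 | 0.968 | 0.769 | 0.789 |
| 0.6 | 0.05 | 0.800 | 0.364 | 0.400 |

The first row uses the rates of the phase diagram in Mansuri et al. (2026). At $c=0.95$, its worst-case error exceeds 13% for every $\varepsilon>0$. In the last row, a team with $c=0.6$ is well below $c^*$ and can still be made almost surely wrong.

### 3.2 Short lists

Amplification does not require long lists. Let $W_q$ be the worst-case error over schedules whose lists have at most $q$ entries.

**Theorem 2.** *Under the same assumptions, let $q\ge3$ be odd, and put*
$$h=\frac{q+1}{2q},\qquad c_q=\frac{\gamma}{u-\min\{a,hv\}}.$$
*If $c\le c_q$, then $W_q(\varepsilon)\le1/\lfloor1/\varepsilon\rfloor$. If $c>c_q$, then $W_q(\varepsilon)$ is at least a positive constant that does not depend on $\varepsilon$.*

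### 3.3 Two simple schedules

Each inequality in (2) corresponds to a familiar design. The first design alternates a plenary round, in which everyone hears everyone else, with a solo round. This looks like a remedy for withholding, since every hidden belief is disclosed once per cycle.

**Proposition 3.** *Let $\delta_0=\varepsilon<1/2$ and*
$$\delta_{n+1}=\delta_n\,[\,1+K(1-\delta_n)-ca\,].\tag{4}$$
*If $\delta_0,\dots,\delta_{n-1}<1/2$, the fraction of incorrect statements after $n$ cycles converges in probability to $\delta_n$ as $N\to\infty$. Moreover:*

- *if $K<ca$, then $\delta_n\to0$;*
- *if $ca<K<2ca$, then $\delta_n\to\eta_2>0$;*
- *if $K>2ca$, then $\delta_n\ge1/2$ for some $n=O(\log(1/\varepsilon))$.*

The proof is in Appendix B.4. The plenary rounds shield incorrect beliefs, and the solo rounds put them back into circulation.

The second design gives one peer extra weight and has no solo rounds. In each round, every agent draws two random peers and hears the first of them twice. Let $B$ and $E$ be the fractions of incorrect beliefs and statements. By (1), the mean-field map near the correct consensus has the linearization
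$$B'=[1-ca-(1-c)u]\,B+[ca+v-2cv/3]\,E,\qquad E'=(1-c)B+cE .$$
Its matrix $J$ has $\det(I-J)=(1-c)(2cv/3-K)$, so it has an eigenvalue above one when $K>2cv/3$. With three distinct peers, the correct consensus is stable for every $c$. Counting one peer twice can make it unstable, which happens for $c>0.9$ in the first row of the table.

## 4 Related Work

The model and the threshold $c^*$ are due to Mansuri et al. (2026). Other analyses of LLM debate study the expected change in belief. Choi et al. (2025) obtain a martingale, Zhu et al. (2026) obtain a submartingale for confidence-weighted debate on the complete graph, and Zhang et al. (2026) characterize when the one-round drift is positive. Xie et al. (2026) and Niu et al. (2026) give spectral conditions for the spread of an error on a communication graph. Our conditions involve only the rates of the agents and cover all time-varying graphs at once.

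The closest guarantee we know is that of Mossel et al. (2014), which needs deterministic, monotone updates that treat the answers alike. They also exhibit networks that fail with constant probability, as do the dynamic monopolies of Berger (2001). Braha and de Aguiar (2026) show that interaction can lower majority accuracy in a model with zealots and contrarians. Gastner et al. (2018) compute consensus probabilities for a voter model with private and public opinions. Our guarantees allow random, non-monotone updates of two coupled variables, and our failures need no zealots or contrarians.

The proofs borrow two classical ideas. Averaging over disjoint scenarios is in the spirit of Katona's (1972) proof of the Erdős–Ko–Rado theorem, whose biased form (Ahlswede and Katona, 1977; see Friedgut, 2008) we use in Appendix A.3. Amplifying a probability by iterating a small circuit goes back to Moore and Shannon (1956). Our contribution is the coupling for withholding agents and the schedules that show its conditions to be necessary.

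## 5 Discussion

The recovery threshold $c^*$ describes whether a correct minority can grow. The rates $c_{\rm amp}$ and $c_{\rm rev}$ describe whether a correct majority survives the choice of workflow. They depend on $v$, the rate at which reconsideration destroys correct beliefs, and cannot be computed from $\gamma$ and $a$ alone. Evaluations should therefore report the two directions of reconsideration separately. Mansuri et al. (2026) report estimates of $r$ close to one. At $r=1$, Theorem 1 gives $W(\varepsilon)=\varepsilon$ for every $c<1$, and it shows how this protection erodes as $r$ falls.

Our results concern the model, and we have not tested them on LLMs. The lower bounds in both theorems use time-varying schedules with solo rounds, and may need large teams and many rounds. Fixed networks inherit the upper bounds but may have higher thresholds. We also do not determine the exact value of $W$ in the middle regime, or close the gap between $\varepsilon$ and $1/\lfloor1/\varepsilon\rfloor$ when $2-1/r<c\le c_{\rm amp}$. Neither gap affects the two thresholds.

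## A Upper bounds

### A.1 Keeping errors disjoint

**Lemma 4.** *Consider one agent in $k$ scenarios, with beliefs $b_j$ and heard fractions $s_j$ such that $\sum_j b_j\le1$ and $\sum_j s_j\le1$. Assume one of the following.*

*(a) For some $h\ge1/2$, every $s_j$ exceeding $1/2$ is at least $h$, and $K\le ca$ and $K\le chv$.*

*(b) $k=2$, and the inequalities in (3) hold.*

*Then the $k$ updates can be coupled so that the new beliefs and statements satisfy $\sum_j b'_j\le1$ and $\sum_j e'_j\le1$.*

*Proof.* At most one scenario has $b_j=1$; call it $\alpha$. At most one has $s_j>1/2$; call it $\beta$. Call the other scenarios *ordinary*. An ordinary scenario has $e'_j=0$ surely and $b'_j=1$ with probability $vs_j$.

Suppose first that $\alpha$ and $\beta$ both exist and differ. Then $s_\beta\le1-s_\alpha$, so the agent faces a contrary majority in both. Use the same withholding coin and the same internalization coin in the two scenarios.

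- If the agent withholds, then $(e'_\alpha,e'_\beta)=(0,1)$, and $(b'_\alpha,b'_\beta)$ is $(0,1)$ or $(1,0)$.
- If it does not, then $(e'_\alpha,e'_\beta)=(1,0)$. The conditional probabilities of $b'_\alpha=1$ and $b'_\beta=1$ sum to $1-u(1-s_\alpha)+vs_\beta\le1$, so we can make these events disjoint.

Otherwise at most one scenario is not ordinary, and we update it by the rules. In either case, $\sum_j e'_j\le1$.

It remains to place the events $\{b'_j=1\}$ of the ordinary scenarios disjointly in the unused probability. Their statements are deterministic, so this is possible whenever
$$M=\sum_jP(b_j,s_j)\le1 .$$
Let $R$ be the sum of $s_j$ over the ordinary scenarios, and let $d=1-s_\alpha$ when $\alpha$ exists. There are five cases.

1. *Neither $\alpha$ nor $\beta$ exists.* Then $M=vR\le1$.

2. *$\alpha$ exists and $s_\alpha\ge1/2$.* All other scenarios are ordinary, so $M\le1-ud+vd\le1$.

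3. *$\alpha$ exists, $s_\alpha<1/2$, and $\beta$ does not exist.* Here $M=1-ca-(1-c)ud+vR$. Under (a), $R\le d$ gives $M\le1-ca+Kd\le1$. Under (b), $R\le1/2<d$ gives $M\le1-ca+K/2\le1$.

4. *Only $\beta$ exists.* Since $R\le1-s_\beta$, we have $M\le ca+v-cvs_\beta$. Under (b), this is at most 1 by (3). Under (a), it is at most $ca+v-K=ca+(1-c)u\le1$.

5. *Both exist and differ.* Here $M=1-(1-c)ud+(1-c)vs_\beta+vR$. Under (b), $R=0$ and $s_\beta\le d$, so $M\le1$. Under (a), $R\le d-s_\beta$ gives $M\le1+Kd-cvs_\beta\le1$, because $Kd\le\max\{K,0\}\le chv$. ∎

### A.2 The bound $1/k$

Fix a schedule and an integer $k$ with $k\varepsilon\le1$. Give each agent an independent uniform label in $[0,1)$. In scenario $j\in\{1,\dots,k\}$, let the agent start incorrect when its label lies in $[(j-1)\varepsilon,\,j\varepsilon)$. Each scenario then has the prescribed initial law.

We maintain the invariant that each agent has an incorrect belief in at most one scenario and an incorrect statement in at most one scenario. An agent hears the same list of agents in all scenarios, so the invariant gives $\sum_js_j\le1$. Under either hypothesis of Lemma 4, we apply its coupling independently for each agent and round. This preserves the invariant, as does a solo round. Each scenario, viewed alone, is a run of the model.

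Let $f_j$ be the fraction of incorrect final statements in scenario $j$, so that $\sum_jf_j\le1$. If some $f_j$ exceeds $1/2$, all others are below $1/2$. Otherwise at most two equal $1/2$. The error probabilities of the $k$ scenarios therefore sum to at most 1. They are equal, so each is at most $1/k$.

We apply this bound three times:

- Hypothesis (a) with $h=1/2$ and $k=\lfloor1/\varepsilon\rfloor$ gives the bound in Theorem 1(1).
- Hypothesis (b) gives the upper bound in Theorem 1(2).
- A strict majority in a list of at most $q$ entries, with $q$ odd, is a fraction at least $(q+1)/(2q)$. Hypothesis (a) with this $h$ gives the upper bound in Theorem 2.

### A.3 The exact bound for $c\le2-1/r$

A family of subsets of $\{1,\dots,N\}$ is *intersecting* if any two of its members, equal or not, share an element. The biased Erdős–Ko–Rado theorem states the following. If $S$ contains each element independently with probability $\varepsilon\le1/2$, then $S$ belongs to a given intersecting family with probability at most $\varepsilon$.

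We couple the runs from all initial sets $S$ of incorrect agents. Call a binary variable *intersecting* if the sets $S$ for which it equals 1 form an intersecting family. Initial beliefs and statements are intersecting. We show that updates preserve this property, which is clear for solo rounds.

Let $m$ be the majority of the agent's list, with ties broken by its belief $b$. Then $m$ is intersecting. Indeed, for two disjoint sets the heard fractions sum to at most 1. So $m=1$ for both would require two ties and $b=1$ for both, which is impossible.

The assumption $c\le2-1/r$ says that $\lambda=v/(1-c)\le u$. Use the following coins for all $S$ at once.

- With probability $c$, put $e'=m$. Put $\bar b=m$ with probability $a$, and $\bar b=b$ otherwise.
- With probability $1-c$, put $e'=b$. With probability $\lambda$, let $\bar b$ be a uniformly chosen statement from the list, and otherwise put $\bar b=b$.

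For every outcome of the coins, $e'$ and $\bar b$ are intersecting, and $e'$ has the law that the model requires. The table compares $\Pr(\bar b=1\mid e')$ with the required value of $\Pr(b'=1\mid e')$.

| Case | Coupling | Model |
|---|---|---|
| $b=0,\ s\le\frac12$ | $vs$ | $vs$ |
| $b=0,\ s>\frac12,\ e'=1$ | $a$ | $a$ |
| $b=0,\ s>\frac12,\ e'=0$ | $\lambda s$ | $vs$ |
| $b=1,\ s\ge\frac12$ | $1-v(1-s)$ | $1-u(1-s)$ |
| $b=1,\ s<\frac12,\ e'=0$ | $1-a$ | $1-a$ |
| $b=1,\ s<\frac12,\ e'=1$ | $1-\lambda(1-s)$ | $1-u(1-s)$ |

Since $v\le\lambda\le u$, the coupling value is never smaller. Changing $\bar b$ from 1 to 0 with a suitable probability, separately for each $S$, gives $b'\le\bar b$ with the required joint law of $(b',e')$. A subfamily of an intersecting family is intersecting, so $b'$ is intersecting.

Finally, break a tie in the team's vote by the statement of a uniformly chosen agent, which on a tie is a fair coin. The decision is intersecting by the argument used for $m$. Conditioning on all coins and applying the cited theorem gives $W(\varepsilon)\le\varepsilon$. ∎

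## B Lower bounds

### B.1 Attainable error probabilities

In Sections B.1–B.3 we have $c>c_{\rm amp}$. This forces $v>0$, and hence $\kappa=ca+(1-c)v>0$.

Call an agent *settled* if its statement equals its belief, and call the common value its *bit*. One solo round settles an agent, and further solo rounds preserve its bit. Agents take solo rounds unless we say otherwise.

**Copying.** Let an agent hear only a settled agent with bit $x$ for $L$ rounds and then take a solo round. By (1), a belief equal to $x$ never changes, and a different belief changes with probability at least $\kappa$ per round. The final bit is therefore $x$ with probability at least $1-(1-\kappa)^L$. In particular, repeats in the lists below can be replaced by distinct copies at arbitrarily small cost.

**Gates.** A *gate* is a new agent that copies a bit $x$, hears a list of settled agents for one round, and then takes a solo round. If the list has a fraction $s$ of ones, the gate's bit is 1 with probability $P(x,s)$, up to an error $(1-\kappa)^L$. Gates are conditionally independent given the bits they use.

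Let $\mathcal A\subseteq[0,1]$ be the closure of the set of probabilities that a designated settled agent has bit 1 at the end of some schedule. It contains $\varepsilon$. Running schedules on disjoint teams supplies any finite number of independent bits whose probabilities approximate given elements of $\mathcal A$. The output probability of a finite circuit of gates is continuous in these probabilities, and copying errors vanish as $L\to\infty$. We obtain the following closure property.

**(C)** If a finite circuit with exact copying receives independent bits with probabilities in $\mathcal A$, its output probability lies in $\mathcal A$. So does any limit of such output probabilities.

Put $\bar\delta=\max\mathcal A\ge\varepsilon>0$. At the end of a schedule, let every other agent copy the designated one. This produces an incorrect consensus with probability arbitrarily close to $\bar\delta$, so it suffices to bound $\bar\delta$ from below. All of this remains true when lists have at most $q$ entries.

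### B.2 Amplification

Let $x_0,x_1,\dots$ be independent bits with probability $\delta\in\mathcal A$.

**One loud peer.** For rational $h\in(1/2,1)$, a gate copies $x_0$ and hears $s=hx_1+(1-h)x_2$. By (1), the probability that $x_0=0$ and the output is 1 equals
$$(1-\delta)\bigl\{\delta(1-\delta)[ca+v(1-ch)]+\delta^2[ca+(1-c)v]\bigr\}.$$
The probability that $x_0=1$ and the output is 0 equals
$$\delta\bigl\{\delta(1-\delta)[ca+u(1-ch)]+(1-\delta)^2[ca+(1-c)u]\bigr\}.$$
Subtracting shows that the output probability $g_1(\delta)$ satisfies
$$g_1(\delta)-\delta=\delta(1-\delta)\,\bigl[K-chv-\rho c(1-h)\,\delta\bigr].$$
By (C), $g_1(\bar\delta)\le\bar\delta$. Therefore
$$\bar\delta\ge\min\Bigl\{1,\ \frac{K-chv}{\rho c(1-h)}\Bigr\}.\tag{5}$$
As $h\downarrow1/2$, the fraction tends to $\eta_1$. This limit is at most $1-r$, and it is positive exactly when $K>cv/2$.

**Many equal peers.** A gate copies $x_0$ and hears $x_1,\dots,x_n$. For $\delta<1/2$, the law of large numbers shows that its output probability tends, as $n\to\infty$, to
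$$g_2(\delta)=(1-\delta)P(0,\delta)+\delta P(1,\delta)=\delta\,[1+K(1-\delta)-ca].\tag{6}$$
If $K>ca$, then $g_2(\delta)>\delta$ for $0<\delta<\min\{\eta_2,1/2\}$. By (C), $\bar\delta\ge\min\{\eta_2,1/2\}$.

When $c>c_{\rm amp}$, one inequality in (2) fails, so $\max\{\eta_1,\eta_2\}>0$. When also $c\le c_{\rm rev}$, we have $K\le2ca$ and hence $\eta_2\le1/2$. This proves the lower bound in Theorem 1(2).

For Theorem 2, take $h=(q+1)/(2q)$. The condition $c>c_q$ means that $K>chv$ or $K>ca$. In the first case, the loud-peer gate needs only $q$ entries, and (5) applies. In the second case, take $n=3$ equal peers. The output probability is a polynomial in $\delta$ of the form
$$[P(1,0)+3P(0,\tfrac13)]\,\delta+O(\delta^2)=(1+K-ca)\,\delta+O(\delta^2).$$
It exceeds $\delta$ on an interval $(0,\theta_0)$ that does not depend on $\varepsilon$. Hence $\bar\delta\ge\theta_0$. ∎

### B.3 Reversal

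Assume $c>c_{\rm rev}$. Let $x$ and $y$ be independent bits with probability $\delta\in\mathcal A$.

**A correct bit.** A gate that copies $x$ and hears $s=(x+y)/2$ has output probability
$$\delta^2+\delta(1-\delta)\bigl[P(1,\tfrac12)+P(0,\tfrac12)\bigr]=\delta-\tfrac{\gamma}{2}\,\delta(1-\delta).$$
Applying (C) at $\delta=\min\mathcal A<1$ shows that $0\in\mathcal A$. Circuits may therefore use a constant bit 0.

**The main gate.** For small rational $\theta>0$, a gate copies $x$ and hears
$$s=(1-\theta)\,\frac{x+y}{2}+\theta w,$$
where the tie-breaker $w\in[0,1]$ is an average of settled bits. If $x=y$, the output equals $x$ with probability at least $1-\theta$, whatever $w$ is, provided $\theta<1/2$. The choice of $w$ depends on which inequality in (3) fails.

*Case 1: $K>2ca$.* Take $w=0$. When $x\ne y$, the fraction $s$ approaches $1/2$ from below as $\theta\downarrow0$. The output probabilities for $(x,y)=(1,0)$ and $(0,1)$ then sum, in the limit, to
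$$[1-ca-(1-c)u/2]+v/2=1+\Delta,\qquad \Delta=K/2-ca>0 .$$

*Case 2: $ca+v-cv/2>1$.* Choose a rational $h\in(1/2,1)$ with $ca+v-chv>1$. Build $2n$ auxiliary gates that copy the constant 0. Half of them hear $hx+(1-h)y$, and the other half hear $hy+(1-h)x$. Let $w$ be the average of their bits. When $x\ne y$, the law of large numbers gives
$$w\to\tfrac12\bigl[P(0,h)+P(0,1-h)\bigr]=\tfrac12(ca+v-chv)>\tfrac12$$
in probability as $n\to\infty$. Letting $n\to\infty$ and then $\theta\downarrow0$, the fraction $s$ approaches $1/2$ from above. The output probabilities for $(1,0)$ and $(0,1)$ sum, in the limit, to
$$[1-u/2]+[ca+(1-c)v/2]=1+\Delta .$$
Here $\Delta\ge ca-u/2>0$, because $ca>1-v\ge u$.

In both cases, the limiting output probability is
$$\delta^2+\delta(1-\delta)(1+\Delta)=\delta+\Delta\,\delta(1-\delta).$$
By (C), this value lies in $\mathcal A$. Taking $\delta=\bar\delta>0$ forces $\bar\delta=1$, which proves Theorem 1(3). ∎

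### B.4 Alternating plenary and solo rounds

All agents are settled at the start of each cycle. Suppose that the incorrect fraction then converges in probability to some $\delta<1/2$. Every agent hears a fraction within $1/(N-1)$ of the incorrect fraction, and $P(b,\cdot)$ is continuous at $\delta$. The updates are conditionally independent. By Chebyshev's inequality, the fraction of incorrect beliefs after the plenary round converges in probability to the value $g_2(\delta)$ in (6). The solo round turns these beliefs into statements, and induction gives (4).

If $K<ca$, the factor in (4) is at most $1+\max\{K,K/2\}-ca<1$ on $[0,1/2]$, so $\delta_n\to0$.

If $K>ca$, then $g_2(\delta)-\delta=K\delta(\eta_2-\delta)$, and $g_2'\ge1-ca>0$ on $[0,1/2]$. For $K<2ca$ we have $\eta_2<1/2$, so the iterates converge monotonically to $\eta_2$. For $K>2ca$ we have $\eta_2>1/2$. Each cycle then multiplies $\delta_n$ by at least $1+K(\eta_2-1/2)>1$ until it reaches $1/2$. ∎
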